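\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb C}
\newcommand{\ff}{\varphi}
\newcommand{\ee}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\spl}{\mathrm{sp}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title[Schwinger-Dyson Equations for $q$-Gaussians]
{Second Order Schwinger-Dyson Equations for $q$-Gaussians: a Transition at $q=1/d$}
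\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{free probability, random matrices, Schwinger-Dyson equation, $q$-Gaussians}
\subjclass[2020]{60B20, 46L54}

\begin{abstract}
We solve the second order Schwinger-Dyson equations for $d$ $q$-Gaussian
variables in closed form, using multivariate Chebyshev polynomials, whenever
$-1<q<1$ and $dq^k\neq1$ for all $k\geq1$. Suppose that $d\geq2$ and $q^2d<1$, or
that $0\leq q\leq q_0<1$ and $d$ is large in terms of $q_0$. Then the equations
have a positive solution if and only if $q<1/d$. In the same ranges, for $q>1/d$,
the $q$-Gaussian distribution is not the limit of any single-trace matrix model
with an entire potential and a norm cut-off beyond its spectrum.
\end{abstract}

\maketitle

\section{Introduction}

Mingo and Speicher \cite{MS2} solved the second order Schwinger-Dyson equations
of the one-matrix model by a computation with Chebyshev polynomials, and so
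recovered the covariance $\ff_2(C_n,C_m)=n\delta_{nm}$ of \cite{J}. They had been
looking for a version in several variables, and named the lack of suitable
polynomials as the obstacle. Our aim is to carry out such a computation for an
interacting family in any number $d$ of variables, the $q$-Gaussians. We will
construct Chebyshev polynomials for them and find that the covariance in degree
$k$ is a positive form divided by $1-dq^k$.

This denominator has a consequence for random matrices. Miyagawa and Speicher
\cite{MiS} proved that, for every $-1<q<1$, the $q$-Gaussians satisfy the first
order Schwinger-Dyson equations for some potential $V_q$. It is then natural to
expect that they are the large $N$ limit of the ensemble with density
proportional to $\exp\{-N\Tr V_q\}$. We will show that this fails in general.
For every $d\geq2$ and $1/d<q<1/\sqrt d$, and also for $1/d<q\leq q_0<1$ once $d$
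is large in terms of $q_0$, the $q$-Gaussians are an unstable solution of the
first order equations. In these ranges they are not the limit of any such
ensemble with an entire potential and a norm cut-off beyond their spectrum. For
$-1/\sqrt d<q<1/d$ our covariance is positive, so the obstruction sets in exactly
at $1/d$.

We do not prove that the matrix model converges for all $q$ below this threshold.
We also leave open the stability for $q\leq-1/\sqrt d$, and for $q\geq1/\sqrt d$
when $d$ is not large.

\section{Notations and Prerequisites}

The letter $K$ stands for constants which may change from line to line and depend
only on an upper bound $q_0<1$ for $|q|$. Constants $K_d$ may also depend on $d$.

\subsection{Power series and derivatives}
For a word $w=w_1\dots w_n$ in the letters $1,\dots,d$ put $|w|=n$ and
$x_w=x_{w_1}\cdots x_{w_n}$. Let $\cP=\CC\la x_1,\dots,x_d\ra$, with
$x_i^*=x_i$. Let $\cE$ be the algebra of \emph{entire} series $\sum\alpha_wx_w$,
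those with $\sum|\alpha_w|R^{|w|}<\infty$ for all $R$. The non-commutative and
cyclic derivatives are
$$\partial_ix_w=\sum_{w=uiv}x_u\otimes x_v,\qquad D_ix_w=\sum_{w=uiv}x_vx_u .$$
We write $(f\otimes g)\#h=fhg$ and
$(f\otimes g)\#(f'\otimes g')=ff'\otimes g'g$.

\subsection{Tensors and permutations}
We identify a word $w$ of length $n$ with the basis vector
$e_{w_1}\otimes\dots\otimes e_{w_n}$ of $T_n=(\CC^d)^{\otimes n}$. The bilinear
form for which the words are orthonormal is $(\cdot,\cdot)$, and ${}^t$ is the
transpose. For tensors, polynomials and elements of $\CC[S_n]$, the sum of the
moduli of the coefficients is $\|\cdot\|_1$.

A permutation $\pi\in S_n$ acts on $T_n$ by moving the letter at position $i$ to
position $\pi(i)$. We denote by $\rev_n$ the reversal. By $\rho_j$ we denote the
rotation of the last $j$ letters which brings the last one to the front of this
block. Put
$$P_n=\sum_{\pi\in S_n}q^{\mathrm{inv}(\pi)}\pi .$$
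Let $\Sh_{m,n}$ be the part of $P_{m+n}$ in which $\pi$ increases on $[1,m]$ and
on $[m+1,m+n]$. Then $\|\Sh_{m,n}\|_1\leq\prod_{j\geq1}(1-|q|^j)^{-1}$ and
\begin{equation}\label{shuffle}
P_{m+n}=\Sh_{m,n}(P_m\otimes P_n)=(P_m\otimes P_n)\Sh_{m,n}^t .
\end{equation}

\subsection{The $q$-Gaussians}
The facts in this subsection are from \cite{BS,BKS}. For $-1<q<1$ the operator
$P_n$ is positive definite. Let $H_n$ be $T_n$ with the inner product given on
words by $\la u,v\ra=(u,P_nv)$, and with norm $\|\cdot\|$. The dual norm, defined
by $P_n^{-1}$, is $\|\cdot\|_*$. Let $\cF=\bigoplus H_n$, let $\Omega$ be the
empty word, and let $\cN$ be the operator which equals $n$ on $H_n$.

For a real tensor $\eta$, let $l(\eta)$ and $r(\eta)$ be tensoring with $\eta$ on
the left and on the right, and put $l_i=l(e_i)$, $r_i=r(e_i)$. The adjoint
$l_i^*$ deletes one letter $i$ in all possible ways, with a factor $q$ for each
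letter to its left, and $r_i^*$ is its mirror image. One has
$l_i^*l_j=ql_jl_i^*+\delta_{ij}$, $[l_i,r_j]=0$, and
$[r_i^*,l_j]=[l_i^*,r_j]=\delta_{ij}q^{\cN}$. Hence
\begin{equation}\label{comm}
[r(v)^*,l_i]=q^{\cN}r(l_i^*v)^*,\qquad [l(v)^*,r_i]=q^{\cN}l(r_i^*v)^* .
\end{equation}

The $q$-Gaussians are $X_i=l_i+l_i^*$, and $\|X_i\|=2/\sqrt{1-q}$. Their
distribution $\ff_1(p)=\la\Omega,p(X)\Omega\ra$ is a trace. We identify $p$ with
$p(X)\Omega$, so that $\cF=L^2(\ff_1)$. Left and right multiplication by $p$ are
$L(p)$ and $R(p)$, and $R(x_i)=r_i+r_i^*$. The polynomial corresponding to a
tensor $\eta$ is $W(\eta)$. From $W(e_i\otimes w)=x_iW(w)-W(l_i^*w)$ we get
$\|W(w)\|_1\leq K^{|w|}$.

For words $u,w$ with $|w|=m$ put
$$\Lambda_m(u\otimes w)=l(u)l_{w_1}^*\cdots l_{w_m}^*,\qquad
\kappa(u\otimes w)=l_{w_m}^*u\otimes w_1\dots w_{m-1}.$$
The Wick formula says that
\begin{equation}\label{wick}
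L(W(\eta))=\sum_{m=0}^n\Lambda_m(\Sh_{n-m,m}^t\eta)\qquad(\eta\in T_n),
\end{equation}
and the $q$-commutation relation gives
\begin{equation}\label{move}
l_{w_m}^*l(u)l_{w_1}^*\cdots l_{w_{m-1}}^*
=\bigl(q^{|u|}\Lambda_m\rho_m+\Lambda_{m-1}\kappa\bigr)(u\otimes w).
\end{equation}

\subsection{The inverse of $P_n$}
We need estimates which are uniform in $d$. The invertibility of $P_n$ for
complex $q$ goes back to \cite{Z}, and the upper bound in \eqref{cut} is in
\cite{B}.

\begin{lemma}\label{lem:P}
For complex $|q|\leq q_0$ the element $P_n$ is invertible and
$\|P_n^{-1}\|_1\leq K^n$. With $y_j=(-1)^{j-1}q^{j(j-1)/2}P_j^{-1}\rev_j$ we have
\begin{gather}
P_n^{-1}=\sum_{j=1}^ny_j\otimes P_{n-j}^{-1}\qquad(n\geq1),\label{first}\\
P_{m+1+n}^{-1}=\sum_{s=0}^m\sum_{t=0}^n
P_{m-s}^{-1}\otimes y_{s+t+1}\otimes P_{n-t}^{-1}.\label{middle}
\end{gather}
For real $q$,
\begin{equation}\label{cut}
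K^{-1}P_m\otimes P_n\leq P_{m+n}\leq KP_m\otimes P_n .
\end{equation}
\end{lemma}

\begin{proof}
The sum $\sum_{j=0}^n(-1)^jq^{j(j-1)/2}\Sh_{j,n-j}(\rev_j\otimes\id)$ vanishes.
Indeed, it involves only permutations $\pi$ which first decrease and then
increase, and each of them occurs twice, with coefficients
$\pm q^{\mathrm{inv}(\pi)}$. If $n\geq2$ and $P_1,\dots,P_{n-1}$ are invertible,
this reads
$$1+(-1)^nq^{n(n-1)/2}\rev_n=P_n\sum_{j=1}^{n-1}y_j\otimes P_{n-j}^{-1}.$$
So $P_n$ is invertible, \eqref{first} holds, and
$$\|P_n^{-1}\|_1\leq(1-q_0)^{-1}\sum_{j=1}^{n-1}\|P_j^{-1}\|_1\|P_{n-j}^{-1}\|_1 .$$
This Catalan recursion gives the bound $K^n$. Iterating \eqref{first} expresses
$P_n^{-1}$ as the sum of $y_{j_1}\otimes\dots\otimes y_{j_r}$ over all
compositions of $n$. Sorting the terms by the block which contains position $m+1$
gives \eqref{middle}.

For real $q$, \eqref{shuffle} gives $P_{m+n}^2\leq K^2(P_m\otimes P_n)^2$, and
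taking square roots gives the upper bound in \eqref{cut}. In particular
$P_{m-s}^{-1}\otimes\id\leq K^sP_m^{-1}$, and likewise on the other side. Now
$y_j$ is symmetric and $\|y_j\|_1\leq K^j|q|^{j(j-1)/2}$. Thus \eqref{middle}
yields
$$P_{m+1+n}^{-1}\leq KP_m^{-1}\otimes\id\otimes P_n^{-1}
\leq K^2P_m^{-1}\otimes P_{n+1}^{-1}.\qedhere$$
\end{proof}

By \eqref{cut}, $l(\eta)$ and $r(\eta)$ have norm at most $K\|\eta\|$. A rotation
$\rho$ of an interval of positions, by any number of steps, rearranges at most
four blocks. So for both $\|\cdot\|$ and $\|\cdot\|_*$ we have the operator
bounds
\begin{equation}\label{rot}
\|\rho^j\|\leq K,\qquad \|(1-t\rho)^{\pm1}-1\|\leq K|t|\qquad(|t|\leq q_0).
\end{equation}

\subsection{The conjugate variables}
The following is a form of the formulas of Miyagawa and Speicher \cite{MiS}. We
verify it in our notation. Put
$$\ee_m=(-1)^mq^{m(m+1)/2},\quad \spl_iw=\sum_{w=uiv}u\otimes v,\quad
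\Xi_m=\sum_\beta r(\beta)^*\otimes l(\beta)^*,$$
where $\beta$ runs through a real orthonormal basis of $H_m$.

\begin{lemma}\label{lem:partial}
As a map from $\cP\subset\cF$ to $\cF\otimes\cF$ we have
$\partial_i=\sum_{m\geq0}\ee_m\Xi_m\spl_i$.
\end{lemma}

\begin{proof}
The map $\partial_i$ is determined by $\partial_i\Omega=0$ and
$\partial_iR(x_j)-(\id\otimes R(x_j))\partial_i=\delta_{ij}(\,\cdot\otimes\Omega)$.
From the definitions and \eqref{comm} we get
\begin{align*}
\spl_ir_j&=(\id\otimes r_j)\spl_i+\delta_{ij}(\,\cdot\otimes\Omega),\\
\spl_ir_j^*&=(\id\otimes r_j^*+q\,r_j^*\otimes q^{\cN})\spl_i,\\
[\Xi_{m+1},\id\otimes r_j]&=(\id\otimes q^{\cN})\Xi_m(r_j^*\otimes\id).
\end{align*}
Moreover $\Xi_m$ commutes with $\id\otimes r_j^*$ and lowers the degree of the
second factor by $m$. So the proposed formula satisfies the required relation, up
to the terms
$(\ee_{m+1}+q^{m+1}\ee_m)(\id\otimes q^{\cN})\Xi_m(r_j^*\otimes\id)\spl_i$, which
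are zero.
\end{proof}

Since $\|\Xi_m\|\leq Kd^m$, the lemma and \eqref{cut} show that $\partial_i$ has
norm at most $K_d\sqrt n$ on polynomials of degree at most $n$. They also show
that $\partial_i^*$ has norm at most $K_d$ on each $H_s\otimes H_t$. In
particular $\partial_i$ is closable. The conjugate variables
$\xi_i=\partial_i^*(\Omega\otimes\Omega)$ are
\begin{equation}\label{xi}
\xi_i=\sum_{m\geq0}\ee_mW\Bigl(P_{2m+1}^{-1}\sum_{|v|=m}P_mv\otimes e_i\otimes v\Bigr).
\end{equation}
By Lemma \ref{lem:P} this series converges in $\cE$, uniformly for complex
$|q|\leq q_0$. For real $q$ it is selfadjoint, and the first order
Schwinger-Dyson equations
\begin{equation}\label{SD1}
\ff_1(\xi_ip)=\ff_1\otimes\ff_1(\partial_ip)\qquad(p\in\cE)
\end{equation}
hold. The potential $V_q$ of \cite{MiS} satisfies $\xi_i=D_iV_q$; we will only use
the $\xi_i$.

\section{Chebyshev polynomials and the second order equations}

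A \emph{field} is a tuple $a=(a_1,\dots,a_d)$. For $a\in\cE^d$ and $f\in\cE$ put
$$\delta a=\sum_i\bigl(a_i\xi_i-[\ff_1\otimes\id+\id\otimes\ff_1](\partial_ia_i)\bigr),
\qquad a\cdot Df=\sum_ia_iD_if .$$
The equations of \cite{MS2} take the following form in several variables.

\begin{definition}
A \emph{solution of the second order Schwinger-Dyson equations} is a symmetric
bilinear form $\ff_2$ on $\cE$, tracial in each argument and with
$\ff_2(1,\cdot)=0$, such that
\begin{equation}\label{SD2}
\ff_2(\delta a,f)=\ff_1(a\cdot Df)\qquad(a\in\cE^d,\ f\in\cE).
\end{equation}
It is \emph{positive} if $\ff_2(p,p^*)\geq0$ for all $p$.
\end{definition}

To state the solution we need the following operators on $T_k$:
\begin{gather*}
Z_k=1+\rho_k+\dots+\rho_k^{k-1},\\
M_{k,m}=(1-q\rho_{k-1})^{-1}(1-q^2\rho_{k-2})^{-1}\cdots(1-q^m\rho_{k-m})^{-1},\\
G_k=Z_kM_{k,k-1}P_k .
\end{gather*}

\begin{theorem}\label{thm:solution}
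Let $d\geq1$ and $-1<q<1$. Then $G_k$ is positive semidefinite, and its range
consists of the rotation invariant tensors.

Assume also that $dq^k\neq1$ for all $k\geq1$. There are real polynomials
$C_w=x_w+(\text{terms of lower degree})$, indexed by the non-empty words, and a
solution $\ff_2$ of the second order Schwinger-Dyson equations, such that
\begin{equation}\label{main}
\ff_2(C_u,C_v^*)=
\begin{cases}
\dfrac{(u,G_kv)}{1-dq^k},&|u|=|v|=k,\\[2mm]
0,&|u|\neq|v|.
\end{cases}
\end{equation}
This solution is positive if and only if $-1/\sqrt d<q<1/d$.
\end{theorem}

The proof gives an algorithm for the $C_w$. For example, $C_i=x_i$ and
$$C_{ijk}=x_ix_jx_k-\frac{\delta_{ij}x_k+\delta_{jk}x_i+\delta_{ki}x_j}{1-q}.$$
The simplest instance of \eqref{main} is $\ff_2(x_1,x_1)=1/(1-dq)$.

For $d=1$ the right hand side of \eqref{main} is $k(1-q)^{-k}$ on the diagonal.
This is the formula of \cite{J,MS2}, rescaled to the spectrum of $X_1$. For $q=0$
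we get the cyclic Fock space of \cite{MS1}, which describes independent Gaussian
matrices. For small convex polynomial perturbations of the Gaussian potential,
the covariance is expressed in \cite{GM} as a series over planar maps.

The closest earlier work is by Jafferis, Kolchmeyer, Mukhametzhanov and Sonner
\cite{JKMS}. By physical arguments they computed certain two-boundary correlators
of a $q$-deformed two-matrix model, found a pole of Hagedorn type, and read it as
an instability of the saddle point. Our proof uses traces of commutators, in the
manner of Helton and Howe \cite{HH}, together with Voiculescu's dual operators
\cite{V}.

\begin{proof}
For an operator $T$ on $\cF$ let $T^{(k)}$ be the part which raises the degree by
$k$. Put $T_+=\sum_{k>0}T^{(k)}$ and $T_-=\sum_{k<0}T^{(k)}$.

\emph{The polynomials.} Write $\equiv$ for equality modulo commutators in the
algebra generated by the $l_i$ and $l_i^*$. Let $k,m\geq1$. The left hand side of
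\eqref{move} is $\equiv\Lambda_m(u\otimes w)$, so
$$\Lambda_m\equiv\Lambda_{m-1}\kappa(1-q^{k+m}\rho_m)^{-1}
\qquad\text{on }T_{k+m}\otimes T_m .$$
We bring $L(p)^{(k)}$ into normal order and apply this rule until no $l_i^*$ is
left. This defines a linear map $c_k:\cP\to T_k$ with
$$L(p)^{(k)}\equiv l(c_kp).$$
The procedure makes sense for complex $|q|\leq q_0$, and its result is rational in
$q$. Ordering one more letter, or removing one $l_i^*$, multiplies $\|\cdot\|_1$
by at most $K$. Hence $\|c_kx_w\|_1\leq K^{|w|}$, and $c_k$ extends to $\cE$.
Clearly $c_kx_w=w$ for $k=|w|$, and $c_kx_w=0$ for $k>|w|$. So there is a unique
polynomial $C_w$ without constant term such that $c_{|w|}C_w=w$ and $c_kC_w=0$ for
all other $k\geq1$.

\emph{A solution for small $q$.} Let $q$ be real with $|q|<1/d$, so that $q^{\cN}$
is of trace class. Let $\cL$ be the algebra of operators given by entire series in
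the $l_i,l_i^*$, and $\cR$ the same for the $r_i,r_i^*$. For $S\in\cR$ and
$T\in\cL$ the commutator $[S,T]$ is of trace class. By the Jacobi identity,
$\Tr[S,T]$ vanishes if $S$ is a commutator in $\cR$ or $T$ is one in $\cL$. For
homogeneous $S$ and $T$ it vanishes unless their degrees are opposite. It also
vanishes if both degrees are zero, since each $H_n$ has finite dimension. We put
$$\ff_2(p,f)=\Tr[R(f),L(p)_+].$$
The homogeneous parts of a commutator are convergent sums of commutators, so
$\ff_2$ is tracial in each argument. It vanishes on constants.

Let $J$ be the antiunitary $p\mapsto p^*$. The map $T\mapsto JT^*J$ preserves the
trace, reverses products and degrees, and exchanges $L(p)$ with $R(p)$. Hence
$\ff_2(p,f)=\Tr[R(p)_-,L(f)]=\ff_2(f,p)$. Since $[R(f),L(p)]=0$, we also have
$\ff_2(p,f)=\Tr[L(p)_-,R(f)]$. Taking adjoints gives
$\ff_2(p^*,f^*)=\overline{\ff_2(p,f)}$. Thus $\ff_2(p,f^*)$ is a Hermitian form.

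Let $\Delta_i=(\ff_1\otimes\id)\partial_i$. Equation \eqref{SD1} for $p=gf^*$ says
that $\la f,\xi_ig\ra=\la f,\Delta_ig\ra+\la\Delta_if,g\ra$. As $\Delta_i$ strictly
lowers the degree, we obtain $\Delta_i=L(\xi_i)_-\in\cL$ and
$\Delta_i+\Delta_i^*=L(\xi_i)$. For $p\in\cP$ consider
$$A(p)=\Delta_iL(p)-L\bigl((\ff_1\otimes\id)\partial_ip\bigr).$$
It maps $g$ to $(\ff_1\otimes\id)((p\otimes1)\partial_ig)$, so it strictly lowers
the degree. Therefore
$$A(p^*)^*=L(p)\Delta_i^*-L\bigl((\id\otimes\ff_1)\partial_ip\bigr)$$
strictly raises it. If the field $a$ has the single non-zero component $a_i=p$,
then
$$L(\delta a)=A(p^*)^*+A(p)+[L(p),\Delta_i].$$
Only the first term contributes to $\ff_2$, and so
$$\ff_2(\delta a,f)=\Tr\bigl(L(p)[R(f),\Delta_i^*]\bigr)
=\Tr\bigl(L(p)[\Delta_i,R(f)]\bigr).$$
If $\partial_if=\sum f'\otimes f''$, the last operator is
$g\mapsto\sum\ff_1(gf')pf''$. Its trace is $\ff_1(pD_if)$. This proves \eqref{SD2}
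for polynomial $a$ and $f$.

\emph{Evaluation.} Let $S$ be bounded and homogeneous of degree $-k$. For small
$z$ define $F(S,z)\in T_k$ by $(u,F(S,z))=\Tr(z^{\cN}Sl(u))$. Cyclicity of the
trace and $z^{\cN}l_i=zl_iz^{\cN}$ give
\begin{align}
\bigl(e_i\otimes u,(1-z\rho_k)F(S,z)\bigr)&=\Tr\bigl(z^{\cN}[S,l_i]l(u)\bigr)
&&(|u|=k-1),\label{recursion}\\
(1-z^k)\bigl(u,F(S,z)\bigr)&=\Tr\bigl(z^{\cN}[S,l(u)]\bigr)&&(|u|=k).\label{residue}
\end{align}
We have $F(1,z)=(1-dz)^{-1}$ and $P_kv=\sum_ie_i\otimes P_{k-1}l_i^*v$. Thus
\eqref{comm} and \eqref{recursion} yield by induction
\begin{equation}\label{F}
F(r(v)^*,z)=\frac{(1-z\rho_k)^{-1}(1-qz\rho_{k-1})^{-1}\cdots
(1-q^{k-1}z\rho_1)^{-1}P_kv}{1-dq^kz}.
\end{equation}
If $[S,l(u)]$ is of trace class, the right hand side of \eqref{residue} is a power
series which converges absolutely for $|z|\leq1$. Also
$(1-z^k)(1-z\rho_k)^{-1}\to Z_k$ as $z\to1$. Consequently
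\begin{equation}\label{pairing}
\Tr[r(v)^*,L(p)]=\Tr[r(v)^*,l(c_kp)]=\frac{(c_kp,G_kv)}{1-dq^k}.
\end{equation}
For $|u|=k$ we have $\ff_2(C_u,C_v^*)=\Tr[R(C_v^*)^{(-k)},l(u)]$. Here
$R(C_v^*)^{(-k)}$ is $0$ if $|v|<k$ and $r(v)^*$ if $|v|=k$. Hermitian symmetry
gives the remaining case of \eqref{main}, and shows that $G_k=G_k^t$.

\emph{Continuation in $q$.} For a polynomial field $a$ and $|v|=k$, equation
\eqref{SD2} with $f=C_v^*$ now reads
\begin{equation}\label{continued}
\bigl(c_k(\delta a),G_kv\bigr)=(1-dq^k)\,\ff_1(a\cdot DC_v^*).
\end{equation}
Read $C_v^*$ as $C_v$ with its monomials reversed. By \eqref{xi} and the bound on
$c_k$, both sides are then holomorphic in $|q|<1$. So \eqref{continued} holds for
all $q\in(-1,1)$.

For those $q$ with $dq^k\neq1$ for all $k$, define $\ff_2$ on $\cP$ by \eqref{main}
and by vanishing on constants. Its symmetry and traciality, and the symmetry of
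$G_k$, are identities between rational functions of $q$, so they persist. For
fixed $q$ and $d$, the numbers $|\ff_2(x_u,x_v)|$ grow at most exponentially in
$|u|+|v|$. Hence $\ff_2$ extends continuously to $\cE$, and \eqref{continued}
gives \eqref{SD2}.

Finally, $M_{k,k-1}P_k$ is invertible, so $G_k$ has the same range as $Z_k$ for
all $q\in(-1,1)$. It is thus a continuous family of symmetric matrices of constant
rank, equal to $Z_k\geq0$ at $q=0$. Therefore $G_k\geq0$. It follows that $\ff_2$
is positive exactly when $dq^k<1$ for all $k$.
\end{proof}

\section{The transition at $q=1/d$}

For $q>1/d$ our solution is not positive. This does not yet exclude a positive
one, because \eqref{SD2} constrains $\ff_2$ only on the range of $\delta$. There,
every solution satisfies $\ff_2(\delta a,\delta b)=\cH(a,b)$, with
$$\cH(a,b):=\ff_1(a\cdot D\delta b).$$
This form is symmetric, by Theorem \ref{thm:solution} and continuity in $q$.

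\begin{definition}
The distribution $\ff_1$ is \emph{unstable} if $\cH(a,a)<0$ for some field $a$ of
selfadjoint polynomials.
\end{definition}

For such a field, $\delta a$ is selfadjoint modulo commutators. So an unstable
$\ff_1$ admits no positive solution.

Let $\nabla$ be the derivation with $\nabla x_j=a_j$, so that
$\cH(a,b)=\ff_1(\nabla\delta b)$. We apply \eqref{SD1} to $\nabla b_i$ and use
$$\partial_i\nabla b_i=(\nabla\otimes\id+\id\otimes\nabla)\partial_ib_i
+\sum_j\partial_jb_i\#\partial_ia_j .$$
This gives the familiar expression for the Hessian (compare \cite{GM}),
\begin{equation}\label{hessian}
\cH(a,b)=\sum_{i,j}\ff_1\bigl(b_i\,(\partial_j\xi_i\#a_j)\bigr)
+\sum_{i,j}\ff_1\otimes\ff_1(\partial_jb_i\#\partial_ia_j).
\end{equation}
Regard it as a functional of $a\in\cF^d$. The bounds on $\partial_j$ and
$\partial_i^*$ after Lemma \ref{lem:partial} show that
\begin{equation}\label{degree}
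\|D\delta b\|\leq K_d(n+1)^2\|b\|\qquad\text{if $b$ has degree at most $n$}.
\end{equation}

\begin{theorem}\label{thm:transition}
Let $d\geq2$ and $q^2d<1$.
\begin{enumerate}
\item The second order Schwinger-Dyson equations have a positive solution if and
only if $q<1/d$.
\item If $q>1/d$, then $\ff_1$ is unstable.
\item Let $q\neq1/d$. For each polynomial $f$, the solution \eqref{main} satisfies
a bound $|\ff_2(p,f)|\leq\mathrm{const}(f)\,\|Dp\|$ for all $p\in\cE$. Every
solution with this property agrees with it on polynomials.
\end{enumerate}
\end{theorem}

The bound in (3) is of the kind which the Poincar\'e inequality provides in
uniformly convex matrix models. The condition $q^2d<1$ says that $q^{\cN}$ is a
Hilbert-Schmidt operator, a property used by Shlyakhtenko \cite{Sh} to estimate
free entropy dimension. Here it allows us to invert $\delta$ in a range of $q$
which extends beyond the first pole.

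\begin{proof}
First let $|q|<1/d$. For a real tensor $v\in T_n$ and $T\in\cL$ put
$$\theta_v(T)=(1-dq^{n+1})\Tr\bigl(q^{\cN}r(v)^*T\bigr).$$
By \eqref{comm}, the Leibniz rule and \eqref{pairing},
\begin{equation}\label{theta}
(c_kp,G_kv)=\sum_j\theta_{l_j^*v}\bigl(L(D_jp)\bigr)\qquad(|v|=k\geq1,\ p\in\cP).
\end{equation}

Let us compute $\theta_v$ for $v\in T_n$. Only $T^{(n)}$ contributes. Since
$l_j^*$ commutes with $r(v)^*$, we have $\theta_v(Tl_j^*)=q\,\theta_v(l_j^*T)$. So
\eqref{move} gives, on $T_{n+m}\otimes T_m$,
\begin{equation}\label{thetam}
\theta_v\Lambda_m=q\,\theta_v\Lambda_{m-1}\kappa(1-q^{n+m+1}\rho_m)^{-1}
=q^m\,\theta_v\Lambda_0\kappa^m(\id\otimes U_m).
\end{equation}
Here $U_m$ is a product of factors $(1-q^{n+j+1}\rho)^{-1}$, $1\leq j\leq m$, in
which $\rho$ rotates the first $j$ letters of $T_m$. By \eqref{F} at $z=q$, the
functional $\theta_v\Lambda_0$ is rational in $q$ without poles in the unit disc.
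We use \eqref{thetam} to define $\theta_v(L(f))$ for $f\in\cP$ and all
$q\in(-1,1)$. Then \eqref{theta} remains true.

By \eqref{rot}, $\|U_m\|\leq K$. The map $\kappa^m$ sends $u\otimes w$ to
$l(\rev_mw)^*u$. Expanding in an orthonormal basis of $H_m$, which has $d^m$
elements, we see that its norm on $H_{n+m}\otimes H_m$ is at most $Kd^{m/2}$. The
map $\Sh_{n+m,m}^t:H_{n+2m}\to H_{n+m}\otimes H_m$ is the adjoint of
concatenation, so it has norm at most $K$. The Wick formula \eqref{wick} now gives
$$|\theta_v(L(W(\eta)))|\leq\mathrm{const}(v)\,(|q|\sqrt d\,)^m\|\eta\|
\qquad(\eta\in H_{n+2m}).$$
Thus, for $q^2d<1$, there is $h_v\in\cF$ with $\theta_v(L(f))=\ff_1(h_vf)$, and the
homogeneous components of $h_v$ decay exponentially. The vector $h_\Omega$ is
selfadjoint and $\ff_1(h_\Omega)=1$. This is clear for $|q|<1/d$, and follows in
general by rationality.

For a word $v$ of length $k\geq1$ let $a^v$ be the field with components
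$h_{l_j^*v}$, and let $a^{v,n}$ be its truncation to degree at most $n$. By
\eqref{theta} and continuity, $\ff_1(a^v\cdot Dp)=(c_kp,G_kv)$ for all $p\in\cE$.
For a polynomial field $b$, the symmetry of $\cH$ and \eqref{continued} give
$$\ff_1(b\cdot D\delta a^{v,n})=\ff_1(a^{v,n}\cdot D\delta b)
\longrightarrow(1-dq^k)\,\ff_1(b\cdot DC_v^*).$$
By \eqref{degree} and the exponential decay, $D\delta a^{v,n}$ converges in
$\cF^d$. Hence
\begin{equation}\label{inverse}
D\delta a^{v,n}\longrightarrow(1-dq^k)\,DC_v^*\qquad\text{in }\cF^d .
\end{equation}

Take for $v$ the single letter $1$, so that $a^v=(h_\Omega,0,\dots,0)$. Then
\eqref{inverse} shows that
$$\cH(a^{v,n},a^{v,n})\longrightarrow1-dq,$$
which proves (2). If $\psi$ is any positive solution, the Cauchy-Schwarz
inequality gives
$$1=\psi(\delta a^{v,n},x_1)^2\leq\cH(a^{v,n},a^{v,n})\,\psi(x_1,x_1)
\longrightarrow(1-dq)\,\psi(x_1,x_1).$$
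So $q<1/d$, and together with Theorem \ref{thm:solution} this proves (1).

In (3) none of the numbers $1-dq^k$ vanishes. The bound follows from
$\ff_2(p,C_v^*)=\ff_1(a^v\cdot Dp)/(1-dq^k)$. If $\psi$ is a solution with such a
bound and $f\in\cP$, then by \eqref{inverse}
$$(1-dq^k)\psi(C_v^*,f)=\lim_n\psi(\delta a^{v,n},f)=\ff_1(a^v\cdot Df).$$
This determines $\psi$ on polynomials.
\end{proof}

\section{Instability for many variables}

For $q^2d\geq1$ the estimate which produced $h_\Omega$ is no longer summable. We
will test $\cH$ instead on the constant field $a=(1,0,\dots,0)$, for which
$\delta a=\xi_1$ and $\cH(a,a)=\ff_1(D_1\xi_1)$.

\begin{theorem}\label{thm:large}
For every $q_0<1$ there is $d_0$ such that $\ff_1(D_1\xi_1)<0$ whenever
$d\geq d_0$ and $1/\sqrt d\leq q\leq q_0$. Consequently, for $d\geq d_0$ and
$0\leq q\leq q_0$, a positive solution exists if and only if $q<1/d$, and $\ff_1$
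is unstable if $q>1/d$.
\end{theorem}

In the Chebyshev expansion of $\ff_1(D_1\xi_1)$ the dominant terms lie where
$1-dq^k$ changes sign. Bounds up to constant factors are therefore not enough, and
we have to compare neighbouring terms precisely.

\begin{proof}
The second assertion follows from the first and Theorem \ref{thm:transition}.
Throughout the proof $k=2m+1$ and
$$\zeta_m=\sum_{|v|=m}P_mv\otimes e_1\otimes v=\sum_{|v|=m}v\otimes e_1\otimes P_mv .$$

\emph{An exact formula.} Let $|q|<1/d$, and let
$\Delta'=(\id\otimes\ff_1)\partial_1=J\Delta_1J\in\cR$. Then
$\ff_1(D_1p)=\Tr[\Delta',L(p)]$ for $p\in\cP$. Let $E_w$ erase the suffix $w$ from
a word, and annihilate the words without this suffix. By Lemma \ref{lem:partial},
$\Delta'$ has only odd components, namely
$$\Delta'^{(-k)}=\ee_m\sum_{|v|=m}r(v)^*E_{1v}.$$
For $w=jw'$, the commutator $[E_w,l_i]$ sends $w'$ to $\delta_{ij}\Omega$ and all
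other words to $0$. So \eqref{recursion} gives
$F(E_w,z)=(1-z\rho_{|w|})^{-1}w$. For non-empty $v$ it also follows that
$[r(v)^*E_w,l_i]=q^{\cN}r(l_i^*v)^*E_w$. The induction which gave \eqref{F} and
\eqref{pairing} therefore gives
$$\ff_1(D_1p)=\sum_{m\geq0}(c_kp,\nu_k),\qquad\nu_k=\ee_mZ_kM_{k,m}\zeta_m .$$
This extends to all $q\in(-1,1)$ by rationality, and to $p\in\cE$ by continuity.

Put $B_m=(1-q^{2m}\rho_1)\cdots(1-q^{m+1}\rho_m)$. Then
$M_{k,k-1}B_m=M_{k,m}$, so $\nu_k=\ee_mG_kP_k^{-1}B_m\zeta_m$. On the other hand,
\eqref{continued} for the constant field says that $G_kc_k\xi_1=(1-dq^k)\nu_k$. As
$G_k$ is symmetric, we obtain
\begin{equation}\label{alpha}
\begin{gathered}
\ff_1(D_1\xi_1)=\sum_{m\geq0}(1-dq^{2m+1})\,\alpha_m,\\
\alpha_m=q^{m(m+1)}\bigl(Z_kM_{k,m}\zeta_m,P_k^{-1}B_m\zeta_m\bigr).
\end{gathered}
\end{equation}

\emph{Reduction to a single letter $1$.} From now on $0<q\leq q_0$ and $d\geq2$.
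Write $\zeta_m=\zeta'+\zeta''$, where $\zeta'$ is the sum over the words $v$ which
avoid the letter $1$. By \eqref{cut},
$$\|\zeta'\|_*^2\leq K(d-1)^m,\qquad
\|\zeta''\|_*^2\leq K\bigl(d^m-(d-1)^m\bigr)\leq Kmd^{m-1}.$$
Permutations preserve the number of letters $1$, so $\alpha_m$ has no cross terms.
By \eqref{rot}, the operators $Z_k$, $M_{k,m}$ and $B_m-1$ have norms at most $Kk$,
$K$ and $Kq^{m+1}$. Hence
\begin{equation}\label{gamma}
\begin{gathered}
\alpha_m=q^{m(m+1)}\bigl((d-1)^m\gamma_m+O(m^2d^{m-1})\bigr),\\
\gamma_m=(d-1)^{-m}\bigl(Z_kM_{k,m}\zeta',P_k^{-1}B_m\zeta'\bigr).
\end{gathered}
\end{equation}
We claim that, uniformly in $d$ and $q$,
\begin{enumerate}
\item[(a)] $|\gamma_m-1|\leq Kq$ for all $m$;
\item[(b)] $\gamma_m-\gamma_{m-1}\to0$ as $m\to\infty$;
\item[(c)] $\gamma_m\geq1/K$ for all large $m$.
\end{enumerate}

\emph{Proof of} (a). For $n=(n_1,\dots,n_m)$ with integers $n_i\geq0$, put
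$|n|=\sum in_i$ and let $\#n$ be the number of non-zero entries. Then
$$M_{k,m}=\sum_nq^{|n|}\sigma_n,\qquad
\sigma_n=\rho_{k-1}^{n_1}\cdots\rho_{k-m}^{n_m},\qquad\|\sigma_n\|\leq K^{\#n},$$
and for each $0<\lambda<1$
\begin{equation}\label{partitions}
\sum_n\lambda^{|n|}K^{\#n}\leq\prod_{i\geq1}
\Bigl(1+\frac{K\lambda^i}{1-\lambda^i}\Bigr)<\infty .
\end{equation}
By \eqref{middle}, $P_k^{-1}$ is the sum of the operators
$Y_{s,t}=P_{m-s}^{-1}\otimes y_{s+t+1}\otimes P_{m-t}^{-1}$. By \eqref{cut},
$\pm Y_{s,t}\leq K^{s+t+1}q^{(s+t)(s+t+1)/2}P_k^{-1}$. So $\gamma_m$ is the sum,
over $n,s,t$ and $j$ modulo $k$, of the terms
\begin{equation}\label{term}
q^{|n|}(d-1)^{-m}\bigl(\rho_k^j\sigma_n\zeta',Y_{s,t}B_m\zeta'\bigr),
\end{equation}
and these have modulus at most $q^{|n|+(s+t)(s+t+1)/2}K^{\#n+s+t+1}$.

In $\sigma_n\zeta'$ the letter $1$ has a definite position. In $Y_{s,t}B_m\zeta'$
it lies in $[m+1-s,m+1+t]$. Thus at most $s+t+1$ values of $j$ contribute. By
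\eqref{partitions}, the whole sum is dominated by a convergent series which is
independent of $m$, $d$ and $q$. The term with $n=0$ and $s=t=j=0$ equals
$1+O(q)$, and the bounds for all other terms contain a factor $q$. This proves (a).

\emph{Proof of} (b). By the domination, it suffices to show that \eqref{term}
converges as $m\to\infty$, uniformly in $d$ and $q$, for fixed $s,t$, fixed
finitely supported $n$, and fixed $j$ with $-s\leq j+\sum n_i\leq t$. We may
replace $B_m$ by $1$.

Call a sequence of permutations $\sigma\in S_{2m+1}$, defined for large $m$, a
\emph{pattern} if the following holds for some fixed $\ell$. It translates the two
intervals $I=[\ell+1,m-\ell]$ and $I+m+1$ by the same fixed amount. It moves the
remaining positions by a rule independent of $m$, when positions are measured from
the nearest of $1$, $m+1$ and $2m+1$. Patterns are closed under products and
inverses, and $\rho_k^j\sigma_n$ is a pattern.

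Call a sequence in $\mathbb R[S_{2m+1}]$ \emph{local} if it is bounded in
$\|\cdot\|_1$ and, for every $\epsilon>0$, it is for all large $m$ within
$\epsilon$ of a finite linear combination of patterns whose coefficients do not
depend on $m$. We require this uniformly in $q$. Products and transposes of local
sequences are local.

Let $\zeta^0=\sum v\otimes e_1\otimes v$, summed over the words of length $m$ which
avoid $1$. The number $(d-1)^{-m}(\sigma\zeta^0,\zeta^0)$ is the proportion of
these words for which $\sigma(v1v)$ is again of the form $v'1v'$. It is at most
$1$. For a pattern, this condition involves only the letters near the ends of $v$,
and the proportion is eventually independent of $m$. Hence
$(d-1)^{-m}(X\zeta^0,\zeta^0)$ converges, uniformly in $d$ and $q$, for every local
sequence $X$.

Write $P_I$ for $P_{|I|}$ acting on an interval $I$ of positions. Let
$I\subset I'$ be obtained from $[1,m]$, or from $[m+2,k]$, by removing fixed
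numbers of positions at the ends. Then $P_I^{-1}P_{I'}$ and $P_{I'}^{-1}P_I$ are
local. It is enough to see this when $I'$ has one more position, say on the left.
By \eqref{shuffle}, $P_I^{-1}P_{I'}=\sum_iq^{i-1}\pi_i$, where $\pi_i$ moves the
$i$-th letter of $I'$ to its front, and this is local. By \eqref{first},
$P_{I'}^{-1}P_I$ is a sum whose $i$-th term is $y_i$ times a product of $i-1$
sequences of the previous kind. That term is local and has
$\|\cdot\|_1\leq K^iq^{i(i-1)/2}$, so the sum is local.

Now let $\sigma=\rho_k^j\sigma_n$, and choose $\ell$ so large that
$I=[\ell+1,m-\ell]$ satisfies $\sigma(I)\subset[1,m-s]$. We have
$\sigma P_I=P_{\sigma(I)}\sigma$ and
$\zeta'=P_{[1,m]}\zeta^0=P_{[m+2,k]}\zeta^0$. Therefore
$(\sigma\zeta',Y_{s,t}\zeta')=(X\zeta^0,X'\zeta^0)$, where
\begin{align*}
X&=\sigma\,P_I^{-1}P_{[1,m]},\\
X'&=\bigl(P_{\sigma(I)}P_{[1,m-s]}^{-1}\bigr)\,(\id\otimes y_{s+t+1}\otimes\id)\,
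\bigl(P_{[m+2+t,k]}^{-1}P_{[m+2,k]}\bigr).
\end{align*}
Both are local, and (b) follows.

\emph{Proof of} (c). Let $\eta=\sum P_m^{-1}v\otimes v$, again summed over the
words avoiding $1$, and let $\omega=e_1\otimes\eta$. By \eqref{cut}, $\|\eta\|^2$
lies between $(d-1)^m/K$ and $K(d-1)^m$. Since
$Z_kM_{k,m}\zeta'=G_kP_k^{-1}B_m\zeta'$ and $G_k\geq0$, the Cauchy-Schwarz
inequality gives
\begin{equation}\label{CS}
(\omega,Z_kM_{k,m}\zeta')^2\leq(\omega,G_k\omega)\,(d-1)^m\gamma_m .
\end{equation}
In $G_k\omega=Z_kM_{k,k-1}\Sh_{1,2m}(e_1\otimes P_{2m}\eta)$ we expand $M_{k,k-1}$
and $\Sh_{1,2m}$ into permutations. In each term only one power of $\rho_k$ brings
the letter $1$ to the front. So \eqref{rot} and \eqref{partitions} give
$(\omega,G_k\omega)\leq K(d-1)^m$.

For the left hand side of \eqref{CS}, consider first those $n$ with
$\sum n_i\leq m$. Cut a word $v$ of length $m$ into consecutive pieces
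$v^0,\dots,v^m$ with $|v^i|=n_i$ for $i\geq1$. For $|u|=m$, the word
$\sigma_n(u1v)$, rotated so that it starts with the letter $1$, is
$$1\,v^0u_1v^1u_2\cdots u_mv^m .$$
After the letter $1$ we see a shuffle of $vu$ with $|n|$ inversions, and every
shuffle occurs exactly once. So these $n$ contribute
$$\Bigl(\eta,\Sh_{m,m}\sum_vv\otimes P_mv\Bigr)=(\eta,P_{2m}\eta)=\|\eta\|^2 .$$
The other $n$ have $|n|>m$. By \eqref{partitions} with $\lambda=\sqrt{q_0}$, they
contribute $O(q_0^{m/2}(d-1)^m)$. Now (c) follows from \eqref{CS}.

\emph{Conclusion.} Put $s_m=q^{m(m+1)}d^m$ and $\Sigma=\sum_{m\geq1}s_m$. By
\eqref{gamma} and (a), $\alpha_m=s_m(\gamma_m+O(m^2/d))$. We have
$s_{m+1}/s_m=dq^{2m+2}\leq\frac12$ for $m\geq K\log d$, and so
$\sum m^2s_m\leq K(\log d)^2\Sigma$. Since $dq^{2m-1}s_{m-1}=s_m/q$, formula
\eqref{alpha} becomes
\begin{equation}\label{final}
\frac q\Sigma\,\ff_1(D_1\xi_1)=\frac q\Sigma
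+\sum_{m\geq1}\frac{s_m}\Sigma\,(q\gamma_m-\gamma_{m-1})
+O\Bigl(\frac{(\log d)^2}d\Bigr).
\end{equation}
Consider any sequence of pairs $(d,q)$ with $d\to\infty$,
$1/\sqrt d\leq q\leq q_0$ and $q\to q_*$. Note that $\Sigma\geq q^2d\geq1$. If
$q_*=0$, then \eqref{final} tends to $-1$ by (a). If $q_*>0$, then
$\Sigma\to\infty$ and $s_m/\Sigma\to0$ for each fixed $m$. By (a), (b) and (c), the
upper limit of \eqref{final} is then at most $-(1-q_0)/K$. In both cases
$\ff_1(D_1\xi_1)$ is eventually negative. The theorem follows by compactness of
$[0,q_0]$.
\end{proof}

\section{Consequences for random matrix models}

For a selfadjoint $V\in\cE$ and $R>0$, consider the following probability measure
on $d$-tuples $A$ of Hermitian $N\times N$ matrices:
\begin{equation}\label{ensemble}
d\mu_N(A)=\frac1{\mathcal Z_N}\exp\{-N\Tr V(A)\}\,
\mathbf 1_{\{\max_i\|A_i\|\leq R\}}\,dA .
\end{equation}
The empirical distribution of $A$ is $\tau_A(p)=\tr p(A)$, where $\tr=N^{-1}\Tr$.
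Distributions carry the topology of convergence of moments.

\begin{theorem}\label{thm:matrices}
Suppose that $d\geq2$ and $1/d<q<1/\sqrt d$, or that $1/d<q\leq q_0<1$ and
$d\geq d_0(q_0)$. Let $V\in\cE$ be any selfadjoint potential and let
$R>2/\sqrt{1-q}$. Then there are a neighbourhood $\mathcal O$ of the $q$-Gaussian
distribution $\ff_1$ and a constant $c>0$ such that
$$\mu_N(\tau_A\in\mathcal O)\leq e^{-cN^2}\qquad\text{for all }N .$$
\end{theorem}

For $|q|$ small in terms of $d$, the potential $V_q$ is a small perturbation of
the quadratic one \cite{D,GS}. This is the starting point of the transport theorem
of Guionnet and Shlyakhtenko for $q$-Gaussians. The obstruction found here is not
a lack of matrix approximations. \'Sniady \cite{Sn} constructed Gaussian matrices
with correlated entries which converge to $q$-Gaussians, and Caspers and Chen
\cite{CCh} obtained strongly convergent models for $|q|<\sqrt2-1$. Those ensembles
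are not of the form \eqref{ensemble}.

\begin{proof}
We use the usual change of variables, modified so as to respect the cut-off. Let
$a$ be a field of selfadjoint polynomials. Choose a smooth real function $g$,
supported in $(-R,R)$ and equal to $1$ near $[-2/\sqrt{1-q},2/\sqrt{1-q}]$. Put
$$\tilde a_i(A)=g(A_i)a_i(A)g(A_i),\qquad\Phi_t(A)=A+t\tilde a(A).$$
On the ball $\max_i\|A_i\|\leq R$ we have $\pm\tilde a_i(A)\leq Cg(A_i)^2$, with
$C$ independent of $N$. For small $|t|$ we have $|t|Cg(x)^2\leq R-|x|$ on $[-R,R]$,
so $\Phi_t$ maps the ball into itself. The derivative of $\tilde a$ is bounded
there for the Hilbert-Schmidt norm, uniformly in $N$. So $\Phi_t$ is also injective
on the ball for small $|t|$.

For a tracial state $\tau$ in which the $x_i$ have norm at most $R$, put
$$\Psi_t(\tau)=(\tau\otimes\tau\otimes\Tr_d)\log(1+t\,\partial\tilde a)
-\tau\bigl(V(x+t\tilde a)-V(x)\bigr).$$
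Here $\partial\tilde a$ is the matrix $(\partial_j\tilde a_i)_{i,j}$, with
$\partial_ig(x_i)$ the divided difference of $g$, and the logarithm is the power
series for the product $\#$. Approximating $g$ by polynomials in $C^1[-R,R]$ shows
that $\Psi_t$ is continuous in $\tau$. The change of variables formula gives, for
every Borel subset $\mathcal B$ of the ball,
$$1\geq\mu_N(\Phi_t(\mathcal B))=\int_{\mathcal B}e^{N^2\Psi_t(\tau_A)}\,d\mu_N(A).$$
So it suffices to find $a$ and a small $t$ with $\Psi_t(\ff_1)>0$.

At $\tau=\ff_1$ we may replace $\tilde a$ by $a$. The coefficient of $t$ in
$\Psi_t(\ff_1)$ is $\sum_i\ff_1((\xi_i-D_iV)a_i)$. If it is non-zero for some $a$,
we are done by choosing the sign of $t$.

Otherwise $D_iV=\xi_i$ in $\cF$. Since $\partial_j$ is closable, the absolutely
convergent series $\partial_j(D_iV-\xi_i)=\sum f'\otimes f''$ vanishes in
$\cF\otimes\cF$. The nuclear operator $h\mapsto\sum\ff_1(hf'')\,a_if'a_j$ on $\cF$
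is therefore zero, and so is its trace $\sum\ff_1(a_if'a_jf'')$. Thus we may
replace $\partial_jD_iV$ by $\partial_j\xi_i$ in the coefficient of $t^2$.
Comparison with \eqref{hessian} gives
$$\Psi_t(\ff_1)=-\frac{t^2}2\,\cH(a,a)+O(t^3).$$
By Theorems \ref{thm:transition} and \ref{thm:large} there is a field $a$ with
$\cH(a,a)<0$, and then $\Psi_t(\ff_1)>0$ for all small $t\neq0$.
\end{proof}

\end{document}
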